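# Sharp efficiency bounds for two-step Bayesian inference in higher order ordinary differential equation models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-step Bayesian method of Bhaumik and Ghosal fits a $q$th order ordinary differential equation (ODE) to posterior draws of a spline by minimizing a weighted integral of squared residuals. It is fast, but is regarded as inefficient. We determine how much of the loss a nonnegative weight can remove, for a correctly specified, identifiable scalar equation with Gaussian errors. We prove a lower bound that applies to every weight, and also to every confidence bound that stays valid when the parameter drifts slightly along a fixed direction. Weights approach this bound when the corresponding parameter derivative of the equation has only simple zeros. Under two non-oscillation conditions, each linear function of the parameter has a weight, depending on the truth, that attains the information bound for unknown initial values. For solutions tending to a stable hyperbolic limit cycle, a sign condition on the phase response curve keeps the asymptotic variance away from zero for all weights, designs and observation windows. The van der Pol equation meets this condition at every positive parameter value. When it is sampled uniformly on a long window $[0,T]$, the best weights lose a factor of exact order $T^2$. Freeing all three of its coefficients restores the optimal order for estimating the period.

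## 1 Introduction

Suppose that we observe $Y=f(X)+\varepsilon$ with $X\in[0,T]$, where $f$ solves
$$f^{(q)}(t)=H\big(t,f(t),\dots,f^{(q-1)}(t),\theta\big)\tag{1}$$
for a known function $H$ and an unknown $\theta\in\mathbb R^p$. A standard example is the van der Pol equation
$$f''=\theta(1-f^2)f'-f.\tag{2}$$
Bhaumik and Ghosal (2015a) proved Bernstein–von Mises theorems for three posteriors in this model. Two of them, called RKSB and RKTB, solve (1) by a Runge–Kutta scheme from known initial values, and are efficient. The third is the two-step method, which never solves (1). It minimizes the squared residual of a spline in (1), integrated against a weight $w\ge0$. In their simulation of (2), with $T=1$ and $w(t)=t^2(1-t)^2$, its intervals were five to six times as long as the others. We ask how far a better weight can close this gap.

Two-step estimation goes back to Varah (1982). For first order systems, root-$n$ results are due to Brunel (2008), Gugushvili and Klaassen (2012) and Bhaumik and Ghosal (2015b). Gugushvili and Klaassen remark that the choice of weight seems to matter. Efficiency has been obtained by adding numerical integration (Bhaumik and Ghosal, 2017; Dattner and Gugushvili, 2018). Brunel et al. (2014) replace the criterion by orthogonality conditions and optimize a weighting matrix. Tan et al. (2024) obtain the root-$n$ rate for equations of general order through Green's functions. We know of no earlier bound over all weights in the original criterion, other than the information bound.

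We prove three things for the correctly specified model of Section 4.

1. **A lower bound** (Theorem 1). Because $w\ge0$, two-step credible bounds are robust to a certain time variation of $\theta$. We find the price that any procedure must pay for this robustness. Under a simple-zero condition, the best weights pay no more than that.

2. **Efficiency without oscillation** (Theorem 2). Suppose that the linearized equation is disconjugate and that the parameter derivatives of $H$ form an extended Chebyshev system. Then each linear function of $\theta$ has a weight that is efficient in the model with unknown initial values.

3. **Unbounded loss for oscillators** (Theorems 3 and 4). Near a stable hyperbolic limit cycle, the outcome depends on the sign of the phase response curve. For (2) with any $\theta>0$ and a uniform design, the efficient variance has order $T^{-2}$, while the best two-step variance has order one.

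All variances are limits as $n\to\infty$ with $T$ fixed. Only afterwards do we vary $T$. The optimal weights depend on the true solution, and Remark 2 explains how to approximate them from data.

Several ideas are borrowed. The reduction to a hardest two-point problem over a convex set follows Donoho (1994) and Armstrong and Kolesár (2018). For the equation $f'=\theta$, Theorem 2 reduces to the observation of Yitzhaki (1996) that a least squares slope is a positively weighted average derivative. Hines et al. (2023) study optimal weights for such averages. The phase response curve and its relation to the period are classical; see Ermentrout and Terman (2010, Chapter 8).

Sections 2 and 3 collect notation and facts about ODEs. Sections 4 and 5 set up the model and the procedures. The general results are in Section 6, the van der Pol equation is treated in Section 7, and all proofs are in Section 8.

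## 2 Notations

We write $b\cdot c$ for the Euclidean inner product and $Jf=(f,f',\dots,f^{(q-1)})$. Smooth means infinitely differentiable. Integrals without limits are over $[0,T]$ unless stated otherwise. We put $\langle h_1,h_2\rangle_g=\int h_1h_2g$, with norm $\|\cdot\|_g$. The Sobolev spaces are $W^{q,r}$, and
$$W_0^{q,2}=\{u\in W^{q,2}[0,T]:Ju(0)=Ju(T)=0\}.$$
The empirical measure is $\mathbb P_n$, the standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants, and $a_n\ll b_n$ means $a_n/b_n\to0$. An infimum over the empty set is $\infty$.

## 3 Preliminaries on linear equations and limit cycles

Let $L$ be a linear differential operator of order $q$ with smooth coefficients and leading coefficient one. Let $L^*$ be its formal adjoint. Lagrange's identity states that
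$$\int(uLh-hL^*u)=\big[B_t(Ju(t),Jh(t))\big]_{t=0}^{t=T},\tag{3}$$
where each $B_t$ is a nondegenerate bilinear form.

The operator $L$ is *disconjugate* on $[0,T]$ if no nonzero solution of $Lh=0$ has $q$ zeros there, counting multiplicity. This always holds for small $T$. By Pólya's theorem, a disconjugate operator factors as
$$L=\rho_qD\rho_{q-1}D\cdots\rho_1D\rho_0,\qquad D=d/dt,\tag{4}$$
with smooth positive functions $\rho_j$ (Coppel, 1971, Chapter 3). A family of $p$ smooth functions is an *extended Chebyshev system* if no nontrivial linear combination has $p$ zeros, counting multiplicity.

Now let $H$ be free of $t$. Let $x$ be a nonconstant solution of (1) at $\theta_0$ with least period $\tau$, and let $L_\infty$ be the linearization of (1) along $x$. We call $x$ a *stable hyperbolic cycle* if $1$ is a simple Floquet multiplier and the other multipliers have modulus less than one. The following facts are then standard (Coddington and Levinson, 1955, Chapters 3, 11, 13 and 14).

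- The cycle continues smoothly to cycles $x_\theta$ of period $\tau(\theta)$ for $\theta$ near $\theta_0$.
- A solution attracted to the cycle converges exponentially fast to a time shift of $x$.
- The transition matrices of $L_\infty$ from time $s$ to time $t$ are bounded uniformly in $t\ge s$.
- The $\tau$-periodic solutions of $L_\infty^*Z=0$ are the multiples of one function $Z\not\equiv0$, the *phase response curve*. For $\tau$-periodic $e$, the equation $L_\infty h=e$ has a $\tau$-periodic solution if and only if $\int_0^\tau Ze=0$.

By Liénard's theorem, equation (2) with $\theta>0$ has a unique periodic orbit, which attracts every nonzero solution (see Perko, 2001, Section 3.8).

## 4 Model description and prior specification

We observe $Y_i=f_0(X_i)+\varepsilon_i$ for $i=1,\dots,n$. The $X_i$ are i.i.d. with a smooth positive density $g$ on $[0,T]$. The errors are i.i.d. $N(0,\sigma_0^2)$ and independent of the $X_i$. The law of the data is $P_0$.

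The function $H$ is smooth, and $f_0$ solves (1) at an interior point $\theta_0$ of a compact set $\Theta\subset\mathbb R^p$. Write the state arguments of $H$ as $y_0,\dots,y_{q-1}$, and put
$$\phi(t)=\partial_\theta H(t,Jf_0(t),\theta_0),\qquad Lh=h^{(q)}-\sum_{j=0}^{q-1}\partial_{y_j}H(t,Jf_0(t),\theta_0)\,h^{(j)}.$$
Throughout we assume the following identifiability condition.

**(A)** For all $b\ne0$ and $\eta\in\Theta\setminus\{\theta_0\}$, the functions $b\cdot\phi$ and $H(\cdot,Jf_0,\eta)-H(\cdot,Jf_0,\theta_0)$ are nonzero almost everywhere.

For analytic $H$, this only requires that these functions do not vanish identically.

The prior is that of Bhaumik and Ghosal (2015a). Let $f=\beta\cdot N$, where $N$ is the B-spline basis of order $m$ with $k_n-1$ equispaced interior knots. Given $\sigma^2$, let $\beta\sim N(0,\sigma^2n^2k_n^{-1}I)$, and give $\sigma^2$ a fixed inverse gamma prior. As in that paper,
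$$m>2q+2,\qquad n^{1/(2m)}\ll k_n\ll n^{1/(4q+4)}.$$

## 5 Methodology

We fix $c\ne0$ and consider inference on $c\cdot\theta$. When $p=1$ we take $c=1$ unless stated otherwise.

### 5.1 The two-step method

Let $\mathcal W$ be the set of nonnegative $w\in C^q[0,T]$ with $w\not\equiv0$ and $Jw(0)=Jw(T)=0$. For $w\in\mathcal W$, the two-step posterior is the posterior law of
$$\theta=\arg\min_{\eta\in\Theta}\int\{f^{(q)}-H(t,Jf,\eta)\}^2w\,dt.$$
The matrix $M_w=\int w\phi\phi^\top$ is positive definite by (A). Define
$$u_w=w\,\phi\cdot M_w^{-1}c,\qquad b_w=\frac{M_w^{-1}c}{c\cdot M_w^{-1}c},\qquad \mathcal E(u)=\sigma_0^2\int\frac{(L^*u)^2}{g},\qquad V(w)=\mathcal E(u_w).$$
Lemma 1 shows that $V(w)$ is the asymptotic variance. We call a vector $b$ with $c\cdot b=1$ a *direction*. Thus $b_w$ is a direction, and
$$u_w\in W_0^{q,2},\qquad\int u_w\phi=c,\qquad u_w\,(b_w\cdot\phi)\ge0.\tag{5}$$

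### 5.2 Two efficiency benchmarks

A change $\lambda$ in $\theta$, together with a change of initial values, perturbs $f_0$ to first order by a solution of $Lh=\lambda\cdot\phi$. The information bound for $c\cdot\theta$ with unknown initial values is therefore
$$V_{\rm eff}=\sigma_0^2\big/\min\{\|h\|_g^2:Lh=\lambda\cdot\phi,\ c\cdot\lambda=1\}.$$
Adding the constraint $Jh(0)=0$ gives the bound $V_{\rm RK}\le V_{\rm eff}$ for known initial values. This is the variance attained by RKSB and RKTB.

### 5.3 Validity under parameter drift

Fix a direction $b$. Given $\lambda\in\mathbb R^p$, $\zeta\in\mathbb R^q$ and a smooth function $a$, let $f_n$ solve (1) with the time-varying parameter and initial values
$$\theta_n(t)=\theta_0+n^{-1/2}\{\lambda+a(t)b\},\qquad Jf_n(0)=Jf_0(0)+n^{-1/2}\zeta.$$
Let $P_n$ be the law of the data when $f_n$ replaces $f_0$. Fix $\alpha\in(0,1)$. A sequence of statistics $U_n$ is *drift valid in direction $b$* if, for all $(\lambda,\zeta,a)$,
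$$\liminf_n P_n\Big(U_n\ge\min_t c\cdot\theta_n(t)\Big)\ge1-\alpha.$$
The upper confidence bound $U_n$ thus needs to cover only the smallest value that the target takes during the experiment. When $p=1$, the only direction is $b=1$.

## 6 Main results

### 6.1 The lower bound and its sharpness

The first lemma is a version of Theorem 3 of Bhaumik and Ghosal (2015a), stated in the Kolmogorov distance and with the limit identified.

**Lemma 1.** *Let $w\in\mathcal W$ and $\Delta_n=n^{-1/2}\sum_i\varepsilon_i(L^*u_w/g)(X_i)$. Then*
$$\sup_y\Big|\Pi\big(\sqrt n\,c\cdot(\theta-\theta_0)\le y\mid X,Y\big)-\Phi\big((y-\Delta_n)/\sqrt{V(w)}\big)\Big|=o_{P_0}(1).$$

For a direction $b$, or for $b=0$, define
$$\begin{aligned}\mathcal C_b&=\{h:Lh=(\lambda+ab)\cdot\phi\text{ for some }\lambda\text{ with }c\cdot\lambda=1\text{ and some smooth }a\ge0\},\\ \mathcal U_b&=\Big\{u\in W_0^{q,2}:\int u\phi=c,\ u\,(b\cdot\phi)\ge0\Big\},\end{aligned}$$
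and
$$V_b=\sigma_0^2\big/\inf\{\|h\|_g^2:h\in\mathcal C_b\}\in(0,\infty].$$
Then $V_b\ge V_0=V_{\rm eff}$. The next lemma expresses $V_b$ as the value of an obstacle problem.

**Lemma 2.** *We have $V_b=\inf\{\mathcal E(u):u\in\mathcal U_b\}$, and the infimum is attained if it is finite. For $b=0$ it is attained by a smooth $u_0$ satisfying $L(g^{-1}L^*u_0)=\lambda\cdot\phi$ for some $\lambda\ne0$.*

Let $\mathcal U_b^\sharp$ be the set of $u\in\mathcal U_b$ such that, at each zero $t_0\in(0,T)$ of $b\cdot\phi$ of order $r$, we have $u^{(j)}(t_0)=0$ for $j<\min(r,q)$.

**Theorem 1.** *Let $b$ be a direction and let $y>0$.*

*(a) For $w\in\mathcal W$, the posterior $(1-\alpha)$-quantile $U_n$ of $c\cdot\theta$ is drift valid in direction $b_w$, and*
$$P_0\big(\sqrt n(U_n-c\cdot\theta_0)\ge y\big)\to\Phi\big(z_\alpha-y/\sqrt{V(w)}\big).$$

*(b) Every sequence $U_n$ that is drift valid in direction $b$ satisfies*
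$$\liminf_nP_0\big(\sqrt n(U_n-c\cdot\theta_0)\ge y\big)\ge\Phi\big(z_\alpha-y/\sqrt{V_b}\big).$$
*In particular, $V(w)\ge V_{b_w}$.*

*(c) If $b\cdot\phi$ has finitely many zeros, then*
$$\inf\{V(w):w\in\mathcal W,\ b_w=b\}=\inf\{\mathcal E(u):u\in\mathcal U_b^\sharp\}.$$
*If in addition its zeros in $(0,T)$ are simple, the common value is $V_b$.*

For analytic $H$, taking the infimum over $b$ in (c) gives the best variance over all weights. For $p=1$ and finitely many zeros of $\phi$, simple in $(0,T)$, the result reads
$$\inf_{w\in\mathcal W}V(w)=\frac{\sigma_0^2}{\inf\{\|h\|_g^2:Lh=a\phi,\ a\text{ smooth},\ a\ge1\}}.$$
The same expression with $a\equiv1$ is $V_{\rm eff}$. In this case no drift valid procedure improves on the best two-step posteriors.

*Remark 1.* The bound also covers natural variants of the method. Multiplying the residual in (1) by a smooth positive function $\rho$ of its arguments only replaces $w$ by $w\rho^2$, evaluated at the truth, in the proof of Lemma 1.

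Next let $p=1$ and $H=H_0+\theta H_1$. The two-step parameter of $f_n$ is then $\int wH_1^2\theta_n/\int wH_1^2$, which is at least $\min_t\theta_n(t)$. Any bound that covers this parameter with asymptotic level $1-\alpha$ under the laws $P_n$ is therefore subject to (b). This is so for any prior or smoother, and even if $w$ depends on $n$ or on the data.

*Remark 2.* Given finitely many weights, choose the one with the smallest posterior interquartile range on a pilot sample of size $\lfloor\sqrt n\rfloor$, and use it on the remaining data. By Lemma 1, this attains the smallest variance in the list. Since $V$ is continuous in the $C^q$ norm, the first $K$ members of a fixed dense sequence in $\mathcal W$ give a variance tending to $\inf_wV(w)$ as $K\to\infty$.

### 6.2 Non-oscillatory equations

**Theorem 2.** *Suppose that $L$ is disconjugate on $[0,T]$ and that the components of $\phi$ form an extended Chebyshev system there. Then for every $c\ne0$ there is a smooth positive function $\omega$ on $[0,T]$ such that*
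$$w(t)=t^q(T-t)^q\omega(t)\quad\text{satisfies}\quad V(w)=V_{\rm eff}.$$

For example, consider $f^{(q)}=\sum_{j<q}\theta_jf^{(j)}$ with real characteristic roots at $\theta_0$. Under (A), the components of $\phi$ span the kernel of the disconjugate operator $L$. Hence the theorem applies for every $T$.

No weight can use knowledge of the initial values. On short windows the cost of this is exponential in the order of the equation.

**Corollary 1.** *Let $p=1$ and $\phi(0)\ne0$, and let $g$ be uniform. Then*
$$\lim_{T\to0}\ \inf_{w\in\mathcal W}V(w)/V_{\rm RK}=\binom{2q}{q}^2.$$

### 6.3 Oscillators

Here $f_0$ is defined on $[0,\infty)$ and (A) holds for every $T$. We also assume the following.

**(B)** The function $H$ is free of $t$, and $f_0$ is attracted to a stable hyperbolic cycle $x$. With $\phi_\infty=\partial_\theta H(Jx,\theta_0)$, the function $b\cdot\phi_\infty$ is nonzero almost everywhere for each $b\ne0$.

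The choice $c=\nabla\tau(\theta_0)$ corresponds, by the delta method, to inference on the period.

**Theorem 3.** *Assume (B).*

*(a) Suppose that $Z\,(b\cdot\phi_\infty)$ takes both signs for every $b\ne0$. Then there is $\kappa>0$, depending only on $H$, $\theta_0$ and $f_0$, such that for all $T$, $g$, $c$, all directions $b$ and all $w\in\mathcal W$,*
$$V_b\ge\kappa\sigma_0^2\|c\|^2,\qquad V(w)\ge\kappa\sigma_0^2\|c\|^2.$$

*For the remaining parts, let $c=\nabla\tau(\theta_0)\ne0$, let $g$ be uniform, and let $T\to\infty$.*

*(b) We have $V_{\rm RK}\asymp V_{\rm eff}\asymp T^{-2}$. Under the hypothesis of (a), $\inf_wV(w)\asymp1$.*

*(c) Suppose instead that $Z\,(b\cdot\phi_\infty)\ge0$ for some $b\ne0$ such that $b\cdot\phi_\infty$ has only simple zeros. Then $\inf_wV(w)\asymp T^{-2}$.*

## 7 The van der Pol equation

To apply Theorem 3 at every parameter value, we need to know that the period has no critical point. This is familiar from numerical work, but we know of no published proof.

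**Lemma 3.** *For every $\theta>0$, the cycle of (2) is stable hyperbolic and $\tau'(\theta)>0$.*

**Theorem 4.** *Let $f_0\not\equiv0$.*

*(a) In model (2) with $\theta_0>0$, there is $\kappa>0$ such that $V(w)\ge V_1\ge\kappa\sigma_0^2$ for all $T$, $g$ and $w\in\mathcal W$. For uniform $g$,*
$$\inf_{w\in\mathcal W}V(w)/V_{\rm eff}\asymp T^2\qquad(T\to\infty).$$

*(b) In model (2) with $\theta_0>0$, $T=1$, $f_0(0)=2$ and $f_0'(0)=0$, we have $\inf_wV(w)=V_{\rm eff}$.*

*(c) In the model $f''=\theta_1f'-\theta_2f^2f'-\theta_3f$ with positive true coefficients, let $c=\nabla\tau(\theta_0)$ and let $g$ be uniform. Then $\inf_wV(w)\asymp V_{\rm eff}\asymp T^{-2}$ as $T\to\infty$.*

Part (b) covers the simulation of Bhaumik and Ghosal (2015a). On that window, any asymptotic gap that survives optimization of the weight is due to the Runge–Kutta methods knowing the initial values. By (a), this fails on long windows, where the best two-step intervals are longer by a factor of order $T$ even than efficient intervals with unknown initial values.

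Parts (a) and (c) apply to the same data. Thus estimating two additional coefficients lowers the best two-step variance for the period from order one to order $T^{-2}$.

## 8 Proofs

**Proof of Lemma 1.** Stochastic orders refer to the joint law of the data and a posterior draw $(f,\sigma)$. Write $k=k_n$. We use the following standard facts (de Boor, 1978). For splines $s=\beta\cdot N$ and $j\le q$,
$$\|s\|_g^2\asymp\|\beta\|^2/k,\qquad\|s^{(j)}\|_\infty\lesssim k^{j+1/2}\|s\|_g,$$
and there is a spline $s_0$ with $\|(f_0-s_0)^{(j)}\|_\infty\lesssim k^{j-m}$ for $j\le q$.

In an $L^2(g)$-orthonormal spline basis, the empirical Gram matrix has expected squared Frobenius distance $O(k^2/n)$ from the identity. Hence the inner product $[s,\tilde s]=\mathbb P_n(s\tilde s)+n^{-3}k\,\beta\cdot\tilde\beta$ satisfies, uniformly,
$$[s,\tilde s]=\langle s,\tilde s\rangle_g+o_P(1)\|s\|_g\|\tilde s\|_g.\tag{6}$$
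By conjugacy, $f=\hat f+\sigma n^{-1/2}\xi$. Here $[\hat f,s]=\mathbb P_n(Ys)$ for all splines $s$, and, given the data and $\sigma$, the spline $\xi$ is standard Gaussian for $[\cdot,\cdot]$. Since $\sqrt nk^{-m}\to0$, uniformly in $s$,
$$\sqrt n\,[\hat f-s_0,s]=n^{-1/2}\sum_i\varepsilon_is(X_i)+o_P(1)\|s\|_g.\tag{7}$$
Thus $\|\hat f-s_0\|_g=O_P(\sqrt{k/n})$. The posterior of $\sigma^2$ is then inverse gamma with shape $n/2+O(1)$ and scale $n\sigma_0^2/2+o_P(n)$, so $\sigma\to\sigma_0$ in probability. It follows that
$$\|f-f_0\|_{C^q}=O_P(k^{q+1}n^{-1/2})=o_P(n^{-1/4}).$$

The criterion converges uniformly on $\Theta$ to a continuous function which, by (A), vanishes only at $\theta_0$. So $\theta\to\theta_0$ in probability. Expanding the first order condition gives
$$M_w(\theta-\theta_0)=\int w\phi\,L(f-f_0)+O_P\big(\|f-f_0\|_{C^q}^2+\|\theta-\theta_0\|^2\big).$$
Hence $\|\theta-\theta_0\|=o_P(n^{-1/4})$. With $\ell=L^*u_w/g$, identity (3) yields
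$$c\cdot(\theta-\theta_0)=\langle\ell,f-s_0\rangle_g+o_P(n^{-1/2}).$$

Define the spline $r_n$ by $[r_n,s]=\langle\ell,s\rangle_g$ for all splines $s$. It depends only on the design. By (6), it is within $o_P(1)$ of the $L^2(g)$ projection of $\ell$ on the splines, and this projection converges to $\ell$. Therefore $\mathbb P_n(r_n-\ell)^2=o_P(1)$ and $[r_n,r_n]\to\|\ell\|_g^2$ in probability. Taking $s=r_n$ in (7), we get
$$\sqrt n\,c\cdot(\theta-\theta_0)=\Delta_n+\sqrt{V(w)}\,\frac{[\xi,r_n]}{[r_n,r_n]^{1/2}}+o_P(1).$$
The fraction is standard normal given the data, and the lemma follows. $\square$

**Proof of Lemma 2.** Let $\delta=\inf_{\mathcal C_b}\|h\|_g$. For $u\in\mathcal U_b$ and $h\in\mathcal C_b$, identity (3) gives
$$\int hL^*u=\int uLh=1+\int au\,(b\cdot\phi)\ge1.$$
By the Cauchy–Schwarz inequality, $\mathcal E(u)\ge V_b$. In particular $\mathcal U_b$ is empty if $\delta=0$.

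Let $\delta>0$, and let $h_*$ be the element of least norm in the $L^2(g)$ closure of the convex set $\mathcal C_b$. Then $\langle h_*,h\rangle_g\ge\delta^2$ on $\mathcal C_b$. Since $\mathcal C_b+\ker L=\mathcal C_b$, the function $h_*$ is orthogonal to $\ker L$.

Solve $L^*u=gh_*/\delta^2$ with $Ju(0)=0$. Applying (3) to all $h\in\ker L$ shows that $Ju(T)=0$. Hence, whenever $c\cdot\lambda=1$ and $a\ge0$ is smooth,
$$\lambda\cdot\int u\phi+\int au\,(b\cdot\phi)\ge1.$$
Varying $a$ gives $u\,(b\cdot\phi)\ge0$. Varying $\lambda$ with $a=0$ gives $\int u\phi=\gamma c$ for some $\gamma\ge1$. Thus $u/\gamma\in\mathcal U_b$ and $\mathcal E(u/\gamma)=V_b/\gamma^2$, which forces $\gamma=1$.

Finally, $\mathcal C_0$ is a finite dimensional affine space of smooth functions, and it does not contain zero by (A). So for $b=0$ we have $\delta>0$ and $h_*\in\mathcal C_0$, which gives the last assertion. $\square$

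**Proof of Theorem 1.** By smooth dependence of solutions on parameters, $\sqrt n(f_n-f_0)\to h$ uniformly, where $Lh=(\lambda+ab)\cdot\phi$ and $Jh(0)=\zeta$. Hence
$$\log\frac{dP_n}{dP_0}=\frac1{\sigma_0^2\sqrt n}\sum_i\varepsilon_ih(X_i)-\frac{\|h\|_g^2}{2\sigma_0^2}+o_{P_0}(1).\tag{8}$$

(a) By Lemma 1, $\sqrt n(U_n-c\cdot\theta_0)=\Delta_n+z_\alpha\sqrt{V(w)}+o_{P_0}(1)$. This gives the stated limit. Take $b=b_w$. By (8) and Le Cam's third lemma (van der Vaart, 1998, Chapter 6), under $P_n$ the statistic $\Delta_n$ is asymptotically normal with variance $V(w)$ and mean
$$\int hL^*u_w=c\cdot\lambda+\int au_w\,(b_w\cdot\phi).$$
By (5), $u_w\,(b_w\cdot\phi)$ is a probability density. The mean is therefore at least $c\cdot\lambda+\min a=\sqrt n\min_tc\cdot(\theta_n(t)-\theta_0)$. Drift validity follows.

(b) Let $h\in\mathcal C_b$, and use the laws $P_n$ whose perturbation is $yh$. For these, $\min_tc\cdot\theta_n(t)\ge c\cdot\theta_0+y/\sqrt n$. So the events $E_n=\{\sqrt n(U_n-c\cdot\theta_0)\ge y\}$ satisfy $\liminf P_n(E_n)\ge1-\alpha$. By (8) and the Neyman–Pearson lemma,
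$$\liminf_nP_0(E_n)\ge\Phi(z_\alpha-y\|h\|_g/\sigma_0).$$
Take the supremum over $h$. Comparison with (a) gives $V(w)\ge V_{b_w}$.

(c) Put $\psi=b\cdot\phi$. If $b_w=b$, then $u_w$ is a positive multiple of $w\psi$, so it lies in $\mathcal U_b^\sharp$. Conversely, let $u\in\mathcal U_b^\sharp$. We first find nonnegative $w_\nu\in C_c^\infty(0,T)$ with $w_\nu\psi\to u$ in $W^{q,2}$.

Let $t_0$ be an endpoint, or a zero of $\psi$ of order at least $q$. Then $Ju(t_0)=0$, so $u^{(j)}(t)=o(|t-t_0|^{q-j-1/2})$ for $j<q$. Cutting $u$ off smoothly within distance $\epsilon$ of $t_0$ thus changes it by $o(1)$ in $W^{q,2}$ and preserves its sign. For the approximation we may therefore assume that $u$ vanishes near all such points.

Put $\omega=u/\psi\ge0$, and let $\rho_\epsilon=\epsilon^{-1}\rho(\cdot/\epsilon)$ be a nonnegative mollifier. We claim that $\psi\,(\omega*\rho_\epsilon)\to u$ in $W^{q,2}$. This is clear away from the zeros of $\psi$. By a partition of unity, it remains to treat $\omega$ supported near one zero of order $r<q$, which we move to the origin. There $\psi/t^r$ is smooth and nonzero, so $t^r\omega$ lies in $W^{q,2}$ and vanishes to order $r$.

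If $F\in W^{i,2}$ with $i\ge1$ and $F(0)=0$, then $F(t)/t=\int_0^1F'(st)\,ds$ lies in $W^{i-1,2}$ by Minkowski's inequality. Hence $t^{r-j}\omega\in W^{q-j,2}$ for $j\le r$. As in Friedrichs' commutator lemma, write
$$t^r(\omega*\rho_\epsilon)=\sum_{j=0}^r\binom rj(t^{r-j}\omega)*(t^j\rho_\epsilon).$$
The term $j=0$ tends to $t^r\omega$ in $W^{q,2}$. For $j\ge1$, the $q$th derivative of the convolution is $(t^{r-j}\omega)^{(q-j)}*(t^j\rho_\epsilon)^{(j)}$. Its second factor has the form $\epsilon^{-1}K(\cdot/\epsilon)$ with $\int_{\mathbb R}K=0$, so it tends to zero in $L^2$. The supports stay bounded, and the claim follows.

It remains to restore the linear constraint. Since $\int u\psi=1$, there is a compact interval $I\subset(0,T)$ on which $u\psi>0$. On $I$, the $w_\nu$ converge uniformly to $u/\psi>0$. By (A), the map $e\mapsto\int e\psi\phi$ sends some $p$-dimensional space of smooth functions supported in $I$ onto $\mathbb R^p$. Since $\int w_\nu\psi\phi\to c$, we can add elements $e_\nu\to0$ of this space to obtain $M_{w_\nu}b=c$, with $w_\nu\ge0$ for large $\nu$. Then $b_{w_\nu}=b$, $u_{w_\nu}=w_\nu\psi$ and $V(w_\nu)\to\mathcal E(u)$.

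Finally, $\psi$ changes sign at a simple interior zero, so every $u\in\mathcal U_b$ vanishes there. If all interior zeros are simple, then $\mathcal U_b^\sharp=\mathcal U_b$ and Lemma 2 applies. $\square$

**Proof of Theorem 2.** Take $u_0$ from Lemma 2. By (4), the operator $Lg^{-1}L^*$ is, up to sign, a product of $2q$ differentiations and multiplications by positive functions. It maps $u_0$ to a function with at most $p-1$ zeros. By Rolle's theorem, $u_0$ has at most $2q+p-1$ zeros, counting multiplicity. Hence
$$u_0(t)=t^q(T-t)^qF(t),$$
where $F$ is smooth and has $r\le p-1$ zeros in $[0,T]$, counting multiplicity.

The Wronskian of the components of $\phi$ never vanishes, since otherwise some combination would have a zero of multiplicity $p$. The components therefore span the kernel of a disconjugate operator of order $p$. Factor it as in (4). The kernel of its right factor of order $r+1$ has dimension $r+1$, and its nonzero elements have at most $r$ zeros.

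Imposing $r$ linear conditions, choose a nonzero $\psi=d\cdot\phi$ in this kernel that vanishes at the zeros of $F$ with their multiplicities. It has no further zeros. So $\omega=F/\psi$ is smooth and never zero, and we choose the sign of $d$ to make it positive.

The weight $w=u_0/\psi$ has the stated form, and $M_wd=\int u_0\phi=c$. Thus $u_w=u_0$ and $V(w)=V_{\rm eff}$. $\square$

**Proof of Corollary 1.** For small $T$, Theorem 2 applies, so $\inf_wV(w)=V_{\rm eff}$. Let $Lh=\phi$ with $Jh(0)=0$. Then $V_{\rm eff}/V_{\rm RK}$ is $\|h\|_g^2$ divided by the squared distance from $h$ to $\ker L$.

As $T\to0$, we have $T^{-q}h(Ts)\to\phi(0)s^q/q!$ uniformly in $s\in[0,1]$. The basis of $\ker L$ with $h_j^{(i)}(0)=\mathbb 1\{i=j\}$ for $i,j<q$ satisfies $T^{-j}h_j(Ts)\to s^j/j!$. The ratio therefore tends to $\int_0^1s^{2q}ds$ divided by the squared norm of the monic Legendre polynomial of degree $q$ on $[0,1]$. That squared norm is $(2q+1)^{-1}\binom{2q}q^{-2}$. $\square$

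**Proof of Theorem 3.** Shift $x$ so that $Jf_0-Jx$ decays exponentially. By (1), so do $\phi-\phi_\infty$, the coefficients of $L-L_\infty$, and all their derivatives.

(a) In this part, unmarked integrals and $L^1$ norms are over $[0,\infty)$. We claim that there is a constant $C$ with
$$\|u\|_1\le C\|L^*u\|_1\tag{9}$$
for all $u\in W^{q,2}(\mathbb R)$ with compact support in $[0,\infty)$ such that $u\,(b\cdot\phi)\ge0$ for some unit vector $b$. Given (9), every $u\in\mathcal U_b$, extended by zero, satisfies
$$\|c\|\le\|\phi\|_\infty\|u\|_1\le C\|\phi\|_\infty\|L^*u\|_1\le C\|\phi\|_\infty\sqrt{\mathcal E(u)}/\sigma_0.$$
The last step uses only that $g$ is a probability density. Lemma 2 and (5) then prove (a).

Suppose that (9) fails. Then there are such $u_\nu$, with unit vectors $b_\nu\to b$, for which $\|u_\nu\|_1=1$ and $\|L^*u_\nu\|_1\to0$. The coefficients of $L^*$ are bounded, and $\|u^{(j)}\|_1\le\epsilon\|u^{(q)}\|_1+C_\epsilon\|u\|_1$ for $j<q$. So $u_\nu$ is bounded in $W^{q,1}$.

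Since $Ju_\nu(0)=0$, Gronwall's inequality gives $Ju_\nu\to0$ uniformly on bounded intervals. Consequently $\|eu_\nu^{(j)}\|_1\to0$ for $j<q$ and every bounded function $e$ that tends to zero at infinity. With $\psi=b\cdot\phi_\infty$, this yields
$$\|L_\infty^*u_\nu\|_1\to0,\qquad\int(u_\nu\psi)^-\le\int|u_\nu|\,|b_\nu\cdot\phi-\psi|\to0.\tag{10}$$

Now wrap these functions around the cycle:
$$\bar u_\nu(t)=\sum_{j\in\mathbb Z}u_\nu(t+j\tau),\qquad Q_\nu(t)=\sum_{j\in\mathbb Z}|u_\nu(t+j\tau)|.$$
The $\bar u_\nu$ are bounded in $W^{q,1}(\mathbb R/\tau\mathbb Z)$, so a subsequence converges in $L^1$. By (10), the limit is a periodic solution of $L_\infty^*u=0$, say $\gamma Z$, and $\gamma Z\psi\ge0$. The hypothesis forces $\gamma=0$. Along the subsequence,
$$\int_0^\tau Q_\nu|\psi|=\int|u_\nu\psi|=\int_0^\tau\bar u_\nu\psi+2\int(u_\nu\psi)^-\to0.$$
On the other hand, $\int_0^\tau Q_\nu=1$ and $\sup Q_\nu\le\tau^{-1}+\|u_\nu'\|_1\le C'$. Thus, for every $\epsilon>0$,
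$$1\le C'\,\mathrm{Leb}\{t\in[0,\tau]:|\psi(t)|\le\epsilon\}+\epsilon^{-1}\int_0^\tau Q_\nu|\psi|.$$
Letting $\nu\to\infty$ and then $\epsilon\to0$ contradicts (B).

(b) The coefficients of $L-L_\infty$ are integrable. By Gronwall's inequality, the forward transition matrices of $L$ are uniformly bounded. Hence the solution of $Lh=\lambda\cdot\phi$, $Jh(0)=0$, is $O(t)$. This gives $V_{\rm eff}\ge V_{\rm RK}\gtrsim T^{-2}$.

For the upper bound, let $F$ be the $\theta$-gradient at $\theta_0$ of $x_\theta(t\tau(\theta)/\tau)$. It is $\tau$-periodic and satisfies
$$L_\infty F=\phi_\infty+\tau^{-1}L_\infty(tx')\,\nabla\tau.$$
The function $L_\infty(tx')$ is periodic because $L_\infty x'=0$. Integrating against $Z$ gives the classical formula
$$\int_0^\tau Z\phi_\infty=-\frac{\nabla\tau}{\tau}\int_0^\tau Z\,L_\infty(tx').\tag{11}$$
The last integral is nonzero. Otherwise $tx'$ plus a periodic function would be an unbounded solution of $L_\infty h=0$. So we may scale $Z$ to have $\tau^{-1}\int_0^\tau Z\phi_\infty=c$.

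Fix a probability density $\chi\in C_c^\infty(0,1)$ and put $\chi_T(t)=T^{-1}\chi(t/T)$. The integral of a continuous periodic function against $\chi_T$ equals its mean plus $O(T^{-1})$. On the support of $\chi_T$, the differences $\phi-\phi_\infty$ and $L-L_\infty$ are exponentially small in $T$. Also $\chi_T^{(j)}=O(T^{-2})$ for $j\ge1$.

Suppose that $R_T$ is $O(T^{-1})$ in the $C^q$ norm on this support. Since $L_\infty^*Z=0$ and $g=1/T$,
$$u=\chi_T(Z+R_T)\quad\text{satisfies}\quad\|L^*u\|_\infty=O(T^{-2}),\quad\mathcal E(u)=O(T^{-2}).\tag{12}$$
Take $R_T=d_T\cdot\phi$, where
$$d_T=M_{\chi_T}^{-1}\Big(c-\int\chi_TZ\phi\Big).$$
By (B), $M_{\chi_T}$ has a positive definite limit, so $d_T=O(T^{-1})$. The resulting $u$ lies in $\mathcal U_0$, and Lemma 2 gives $V_{\rm eff}\lesssim T^{-2}$.

For $w=\chi_T$ we have $\|L^*u_w\|_\infty=O(T^{-1})$, so $V(w)=O(1)$. Together with (a), this completes (b).

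(c) Keep the scaling of $Z$, changing the sign of $b$ if necessary. The function $b\cdot\phi_\infty$ changes sign at each of its zeros, so $Z$ vanishes there. Hence $\omega=Z/(b\cdot\phi_\infty)$ is smooth, periodic and nonnegative. Let $w=\chi_T\omega$. Then
$$M_w=\tau^{-1}\int_0^\tau\omega\,\phi_\infty\phi_\infty^\top+O(T^{-1}).$$
The leading matrix is positive definite and maps $b$ to $c$. Thus $M_w^{-1}c=b+O(T^{-1})$, and $u_w$ has the form (12). So $V(w)\lesssim T^{-2}$. The matching lower bound follows from (b), since no weight has variance below $V_{\rm eff}$. $\square$

**Proof of Lemma 3.** Let $x$ be the cycle and put $\mu=\theta(1-x^2)$. Then
$$x''=\mu x'-x,\qquad L_\infty h=h''-(\mu h)'+h,\qquad L_\infty^*u=u''+\mu u'+u.$$
Uniqueness of the cycle gives $x(t+\tau/2)=-x(t)$.

*Step 1: the shape of the cycle.* The function $R=x'^2-xx''$ satisfies $R'=\mu R+2\theta x^2x'^2$. So $R(t)\exp(-\int_0^t\mu)$ is strictly increasing. Being periodic, $R$ has no zero, and it is positive because $\int_0^\tau R=2\int_0^\tau x'^2$. It follows that $\int_0^\tau\mu<0$. Hence the nontrivial multiplier $\exp(\int_0^\tau\mu)$ is less than one, and the amplitude $A=\max x$ exceeds one.

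Since $R>0$, the polar angle of the simple closed curve $(x,x')$ has a nonvanishing derivative. Every nontrivial linear combination of $x$ and $x'$ therefore has exactly two zeros per period. They are simple and $\tau/2$ apart.

*Step 2: a formula for $\tau'$.* Differentiation shows that $Zx+Z'x'$ is constant. If the constant were zero, $Z$ would vanish at the zeros of $x'$. It would then be a multiple of the adjoint solution $x'\exp(-\int_0^t\mu)$, which is not periodic. So we can normalize $Z$ by
$$Zx+Z'x'=1.\tag{13}$$
By uniqueness, $Z(t+\tau/2)=-Z(t)$.

We have $L_\infty(tx')=x''-x$, so $\int_0^\tau ZL_\infty(tx')=-\tau$ by (13). We also have $L_\infty x=2\theta x^2x'$. Formula (11) was derived without assuming $\nabla\tau\ne0$, so we obtain
$$\int_0^\tau Zx^2x'=0,\qquad\tau'(\theta)=\int_0^\tau Z(1-x^2)x'=\int_0^\tau Zx'.\tag{14}$$

On the half cycle where $x$ rises from $-A$ to $A$, let $v(s)$ and $z(s)$ be the values of $x'$ and $Z$ when $x=s$. For $0\le s<A$, put $v_\pm(s)=v(\pm s)$ and $z_\pm(s)=\pm z(\pm s)$. Primes on these functions denote derivatives in $s$. Equations (2) and (13) become
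$$v_\pm'=\pm\theta(1-s^2)-s/v_\pm,\qquad v_\pm^2z_\pm'=1-sz_\pm=:G_\pm.$$
With $S=z_+-z_-$, the identities (14) read
$$\int_0^As^2S(s)\,ds=0,\qquad\tau'(\theta)=2\int_0^AS(s)\,ds.\tag{15}$$

*Step 3: $v_+>v_-$ on $(0,A)$.* The difference $d=v_+-v_-$ tends to zero at both $0$ and $A$, and
$$d'=2\theta(1-s^2)+\frac{s\,d}{v_+v_-}.$$
Thus $d>0$ on $(0,1]$. If $d\le0$ at a point of $(1,A)$, it would decrease strictly from there on, and could not tend to zero at $A$.

*Step 4: one of $G_+$ and $G_-$ is positive on $(0,A)$.* We have $G_\pm(0)=1$. At a zero of $G_\pm$, we have $z_\pm'=0$ and so $G_\pm'=-1/s<0$. Hence a function $G_\pm$ that has a zero stays negative from there up to $A$.

By symmetry, the values of $G_+$ and $G_-$ near $A$ are those of $Z'x'$ just before and just after a time $t_0$ at which $x=A$. If $Z'(t_0)\ne0$, then $Z'x'$ changes sign at $t_0$. If $Z'(t_0)=0$, then $Z''(t_0)=-1/A$ and $x''(t_0)=-A$, so $Z'x'\sim(t-t_0)^2$. In either case one of $G_\pm$ is positive near $A$, and therefore throughout.

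*Step 5: conclusion.* At a zero of $S$ in $(0,A)$, we have $G_+=G_-$, and this value is positive by Step 4. Step 3 then gives
$$S'=G_+\,(v_+^{-2}-v_-^{-2})<0.$$
So $S$ has at most one zero in $(0,A)$. By (15) it has exactly one, say $s_*$, where it passes from positive to negative. Using (15) again,
$$s_*^2\,\tau'(\theta)=2\int_0^A(s_*^2-s^2)S(s)\,ds>0.\qquad\square$$

**Proof of Theorem 4.** The model in (c) reduces to (2) by rescaling time and amplitude. So in both models $f_0$ is attracted to a stable hyperbolic cycle $x$.

The functions $x'$, $x^2x'$ and $x$ are linearly independent. Indeed, evaluation at a zero of $x'$ eliminates $x$, and $x^2$ is not constant. Hence, in both models, neither $b\cdot\phi_\infty$ nor $b\cdot\phi$ vanishes identically for $b\ne0$. Since $H$ is analytic and affine in $\theta$, conditions (A) and (B) hold.

(a) When $x=A$, identity (13) gives $Z\ne0$. The function $\phi_\infty=(1-x^2)x'$ changes sign there, because $A>1$. So $Z\phi_\infty$ takes both signs. Apply Theorem 3(a), (b) and Lemma 3. Replacing $c=1$ by $c=\tau'(\theta_0)$ multiplies all variances by the same positive constant.

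(b) We have $f_0''(0)=-2$. Let $t_1$ be the first positive time at which $f_0=1$ or $f_0'=0$. If $f_0'(t_1)=0$, then $f_0''(t_1)=-f_0(t_1)<0$, which is impossible since $f_0'<0$ just before $t_1$. So $f_0(t_1)=1$. On $(0,t_1)$, equation (2) gives $f_0''>-2$. Hence $1>2-t_1^2$, that is, $t_1>1$.

It follows that $f_0'<0$ and $\phi>0$ on $(0,1]$. As $Lf_0'=0$, Sturm's separation theorem shows that $L$ is disconjugate on $[0,1]$.

The function $u_0$ of Lemma 2 has zeros of order at least two at both endpoints. Suppose that it also had an interior zero. Rolle's theorem, applied to the four differentiations in the factorization of $Lg^{-1}L^*$, would give successively at least $2,3,2,1$ interior zeros. The last would be a zero of $\phi$, which is impossible. So $u_0\phi$ has constant sign, and its integral is one. Thus $u_0\in\mathcal U_1$ and $V_1=V_{\rm eff}$. Theorem 1(c) finishes the proof.

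(c) Rescaling time gives $\tau(r\theta_1,r\theta_2,r^2\theta_3)=\tau(\theta)/r$, so $\nabla\tau\ne0$. The remaining argument is unaffected by rescaling, and we use the notation of Lemma 3.

By Sturm's theorem, the zeros of $Z$ interlace with those of the independent adjoint solution $x'\exp(-\int_0^t\mu)$. So $Z$ has exactly two zeros per period. They are simple, and they are $\tau/2$ apart because $Z(t+\tau/2)=-Z(t)$.

Choose a nontrivial combination $\psi$ of $x$ and $x'$ that vanishes at one of them. By Step 1 of the proof of Lemma 3, $\psi$ has exactly the same zeros as $Z$, all simple. After a change of sign if needed, $Z\psi\ge0$. Since $\phi_\infty=(x',-x^2x',-x)$, we have $\psi=b\cdot\phi_\infty$ for some $b\ne0$. Theorem 3(b) and (c) now apply. $\square$
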